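# The Price of Correlation: Worst-Case Sample Complexity of the Sparse Möbius Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

The Möbius transform explains a model by giving a score to every set of its inputs. Kang et al. showed that $K$ interactions of order at most $t$ among $n$ inputs can be recovered from $O(Kt\log n)$ non-adaptive samples, provided the interactions are placed independently and uniformly at random. They left open the case of correlated interactions.

We determine the non-adaptive sample complexity for arbitrary locations and arbitrary real values. For $K$ polynomial in $n$, and up to factors polynomial in $t$ and $\log n$, it is
$$K(3/2)^t\quad\text{if } t\le 3\log_2K,\qquad\qquad \binom{t}{\lfloor\log_2K\rfloor}\quad\text{if } t\ge 3\log_2K .$$
One set of biased random masks attains this bound for all functions at once. In the second regime the bound is optimal even among adaptive algorithms, and it saves a factor $K$ over previous work. For quantized coefficients it also holds with Gaussian noise in the samples.

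We also give a non-adaptive polynomial-time algorithm that uses $O(W^{1+\epsilon}\log n)$ samples. Here $W=\sum_S\varphi^{|S|}$ is a sum over the interactions and $\varphi$ is the golden ratio. No smaller base is possible.

## 1 Introduction

A model can be explained by masking some of its inputs and watching its output change. Every mask costs one inference, so we want to use few masks, and we want to choose them in advance so that the inferences run in parallel. How many masks does it take to find all the interactions?

Kang, Erginbas, Butler, Pedarsani and Ramchandran [1] showed that about $K$ masks suffice for $K$ independently placed interactions, up to a factor $t\log n$. As they point out, the interactions of a trained model are correlated. Suppose the word *fails* lowers the sentiment of a review only when neither *never* nor *hardly* is present. This rule is the function
$$x_{\text{fails}}\,(1-x_{\text{never}})(1-x_{\text{hardly}}),$$
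which has four overlapping interactions. The authors of [1] regarded independent placement as the hard case, and suggested that the assumption could be removed by exploiting correlation.

We show that correlation makes the problem exponentially harder in the worst case, and we find the exact exponent.

**Defining the Möbius Transform** For a mask $\mathbf x\in\{0,1\}^n$ and $S\subseteq[n]$, let $x_S=\prod_{i\in S}x_i$. Every function from $\{0,1\}^n$ to an abelian group has a unique expansion
$$f(\mathbf x)=\sum_{S\subseteq[n]}F(S)\,x_S ,$$
and $F$ is its Möbius transform. The sets with $F(S)\neq0$ are the *interactions*, or *terms*, of $f$. They form its *support* $\operatorname{supp}(f)$, and the largest size of a term is its *degree*. Functions are real-valued unless stated otherwise.

### 1.1 Related Works and Applications

**Möbius Transform** The non-adaptive algorithm of [1] needs a random support. Building on Wendler et al. [3], Erginbas et al. [2] handle every support with $O(Kt\log(n/t))$ *adaptive* samples, assuming that no subset of the non-zero coefficients sums to zero. For constant $t$, Bshouty and Mazzawi [7] show that $O(K\log n/\log K)$ non-adaptive samples suffice, with a hidden constant that is super-exponential in $t$. We use their observation that a design that works over a prime field also works over $\mathbb R$.

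**Sparse Polynomials** Over $\mathbb F_2$ and without a degree bound, interpolation takes roughly $(n/\log K)^{\log K}$ samples [4, 5]. With a degree bound, the best result we know is Bshouty's adaptive algorithm [6]. It runs a zero test for each term and uses about $K\sum_{j\le \log K}\binom tj$ samples. Biased masks, Lemma 3.1 and the hard functions in Lemma A.4 come from this line of work.

**Sparse Fourier Transforms** An interaction $S$ expands into $2^{|S|}$ parities. Sparse Walsh–Hadamard algorithms [11, 12, 13] therefore solve our problem non-adaptively with about $\sum_S2^{|S|}\le K2^t$ samples.

**Coding Theory** Haviv and Regev [8] bound the number of Fourier-sparse Boolean functions of small Hamming weight and deduce a sample bound. See [9] for Reed–Muller codes. We follow the same plan. Their count rests on Parseval's identity, which the Möbius basis lacks. Ours uses the recursion on product distributions from source polarization [10]. Our efficient design is a union of product sets, as in sparse grids [15], generalized concatenated codes [14] and [5].

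### 1.2 Main Contributions

Define
$$N^\star(K,t)=\max_{0\le j\le\min(t,\log K)}\ \frac K{2^j}\binom tj .$$

- We prove that $N^\star\operatorname{poly}(t,\log n)$ random masks identify every function with $K$ interactions of order at most $t$, and we prove a matching lower bound. The main new tool is a bound on the number of sparse polynomials that are rarely non-zero.
- For quantized coefficients, the same number of masks suffices at any fixed signal-to-noise ratio. The noise is added to the samples themselves, whereas [1] adds independent noise to the subsampled Möbius coefficients.
- We give a non-adaptive polynomial-time algorithm for functions with $\sum_S\lambda^{|S|}\le W$. For every fixed $\lambda\in(1,\varphi]$, the exponent of $W$ in its sample complexity is optimal up to an arbitrary $\epsilon$, even among adaptive algorithms.

The table compares worst-case sample bounds, omitting factors $\operatorname{poly}(t,\log n)$.

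| Regime | Previous upper bound | This paper |
|---|---|---|
| $t\le2\log K$ | $K2^t$ | $K(3/2)^t$, optimal without adaptivity |
| $2\log K\le t\le3\log K$ | $K\binom t{\log K}$ | $K(3/2)^t$, optimal without adaptivity |
| $t\ge3\log K$ | $K\binom t{\log K}$ | $\binom t{\log K}$, optimal even with adaptivity |

**Notation** Logarithms are base 2. We assume $n,K\ge2$ and $1\le t\le n$, and $C$ denotes a sufficiently large absolute constant. Under the distribution $\mu_p$, each bit of a mask equals 1 independently with probability $p$. We write $g^0$ and $g^1$ for the restrictions of $g$ obtained by fixing its last variable to 0 and to 1.

## 2 Understanding Assumptions: Sparsity, Degree and Correlation

We work under one of two assumptions. Neither restricts where the interactions lie or whether their coefficients cancel.

**Assumption 2.1** ($K$ Arbitrary $t$-Degree Interactions). The function $f$ has at most $K$ terms and degree at most $t$.

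For a fixed $\lambda>1$, the *weight* of a family $\mathcal S$ of sets is $w(\mathcal S)=\sum_{S\in\mathcal S}\lambda^{|S|}$.

**Assumption 2.2** (Bounded Weight). The function $f$ satisfies $w(\operatorname{supp}(f))\le W$.

The second assumption allows many low-order interactions together with a few of high order.

**Where $N^\star$ Comes From** Split $t-1$ inputs into sets $A$ and $B$ with $|B|=j$, and consider
$$x_A\prod_{i\in B}(1-x_i)\cdot u(\mathbf x),$$
where $u$ is a linear form in $K/2^j$ other inputs. This function has $K$ terms and $K/2^j$ free parameters. It vanishes outside one of $\binom{t-1}j$ disjoint subcubes. A non-adaptive design does not know which subcube this is, so it must spend $K/2^j$ masks on most of them. The worst choice of $j$ is about $\min(t/3,\log K)$. Our main theorem says that no other pattern of correlation or cancellation is substantially harder.

**Assumption Limitations** Both assumptions require exact sparsity. They also cover the worst correlations, and a particular model may be much easier.

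## 3 Algorithm Overview

### 3.1 Biased Masks and Visibility

Under Assumption 2.1, we draw masks independently from $\mu_p$ and return a function in the class that fits the samples. This succeeds unless the difference of two such functions vanishes on every mask.

Write $\theta=1-p$ and $\alpha=\log(p/\theta)$. In this section $\theta\le1/3$, so $\alpha\ge1$. The *visibility* of $g$ is
$$v(g)=\Pr_{\mathbf x\sim\mu_p}[g(\mathbf x)\ne0].$$

**Lemma 3.1** (cf. [6]). *A non-zero function $g$ with values in an abelian group, degree at most $d$ and at most $s$ terms has $v(g)\ge p^ds^{-\alpha}$.*

### 3.2 Counting Functions of Low Visibility

A plain union bound treats every sparse function as if it had the least possible visibility. Such functions are in fact very rare.

**Theorem 3.2** (Weight Distribution). *Let $1/(3n)\le\theta\le1/3$ and $s\ge1$, and let $\mathbb G$ be a non-trivial finite abelian group. Set*
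$$\Gamma=C\,\theta^{-4}t^2\log^2(n|\mathbb G|)\cdot p^{-t}s^\alpha .$$
*For every $q>0$, at most $2^{\Gamma q}$ non-zero functions $g:\{0,1\}^n\to\mathbb G$ have at most $s$ terms, degree at most $t$, and $v(g)\le q$.*

The proof, in Appendix A.2, compresses $g$. We describe one of $g^0,g^1$ and then the other. Once the first is known, the remaining uncertainty has lower degree.

If the two restrictions have quite different visibilities, we describe the less visible one first. This lowers a potential enough to pay for recording the choice. Otherwise a shared random coin sets the order, and the potential does not grow on average. Most of the $n$ variables then cost no bits, which is why $\Gamma$ depends only on $\log n$.

## 4 Row Detection and Identification

We now describe the polynomial-time algorithm for Assumption 2.2. Let $\varphi=(1+\sqrt5)/2$ and fix $\lambda\in(1,\varphi]$. Define $\beta\ge1$ by
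$$\lambda^{-\beta}+(1+\lambda)^{-\beta}=1. \tag{1}$$
For $\lambda=\varphi$ this gives $\beta=1$. For this algorithm, random masks are drawn from $\mu_p$ with $p=\lambda^{-\beta}$.

The first ingredient handles a known support by linear algebra.

**Lemma 4.1.** *Let $\mathcal S$ be a fixed family of weight at most $w$, and draw $\lceil\gamma w^\beta\rceil$ random masks. Except with probability $we^{-\gamma}$, no non-zero function with support in $\mathcal S$ vanishes on all of them.*

The second is a standard sparse Hadamard decoder [11, 12]. It loses a factor $2^d$, so we apply it only to functions of small degree $d$.

**Lemma 4.2.** *Let $s,d\ge1$ and $\gamma\ge\log(s2^{d+1})$. There is a randomized non-adaptive algorithm that takes $O(\gamma d2^ds\log n)$ samples and runs in time polynomial in this number and $n$. For each $g$ of degree at most $d$, the following holds except with probability $e^{-\gamma}$: the output is $g$ or "fail", and it is $g$ if $g$ has at most $s$ terms.*

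We split the inputs at random into a constant number $L$ of blocks. With high probability every interaction has at most $d$ inputs in each block, where $d$ is a small multiple of $\log W$. A function on blocks $1,\dots,i$ can be written as
$$g(\mathbf x,\mathbf y)=\sum_Px_P\,g_P(\mathbf y),$$
where $\mathbf y$ is block $i$ and $\mathbf x$ consists of the earlier blocks. We call $g_P$ *row* $P$, and $g(\cdot,\mathbf y)$ a *column*.

The algorithm first *detects* the non-zero rows by decoding columns recursively. It then *identifies* these rows without recursion. A detected row is passed to later calls as a known location with an unknown value. Such locations are cheaper than unknown ones, and this keeps the losses of the $L$ levels from multiplying.

A call receives a list $\mathcal K$ of known locations, and numbers $k,e$ with
$$w(\mathcal K)\le k,\qquad w(\operatorname{supp}(g)\setminus\mathcal K)\le e. \tag{2}$$
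Let $\mathcal K_P$ be the family of subsets $Q$ of block $i$ with $P\cup Q\in\mathcal K$, and let $k_P=w(\mathcal K_P)$. Set $J=\lceil d\log(1+\lambda)\rceil$. Appendix A.7 fixes $L$, $d$ and $\gamma=O(\log W)$.

**Algorithm 1:** $\mathrm{Decode}(i,k,e)$, on a function $g$ and a list $\mathcal K$.

1. If $k+e<1$, return 0. If $i=0$, sample the constant $g$ and return it.
2. Start with all rows unmarked and all guesses $\tilde g_P=0$.
3. *Detection.* For $j=0,\dots,J$:
   - Let $\mathcal O$ be the set of rows that are marked or have $k_P>2^{j-2}$.
   - Draw a list $Y_j$ of $\lceil\gamma2^{j\beta}\rceil$ random masks for block $i$.
   - For each $\mathbf y\in Y_j$, run $\mathrm{Decode}(i-1,\ 4k/2^j+e,\ 4e/2^j)$ on $g(\cdot,\mathbf y)-\sum_{P\notin\mathcal O}\tilde g_P(\mathbf y)x_P$ with list $\mathcal O$. This gives $g_P(\mathbf y)$ for all $P$.
   - For each unmarked $P$, let $\tilde g_P$ be a function with support in $\mathcal K_P$ that equals $g_P$ on $Y_j$. If there is none, mark $P$.
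4. Let $\mathcal R$ be the set of rows that are marked or have $\mathcal K_P\ne\emptyset$.
5. *Identification.* For $j=0,\dots,\lceil\log(k+e)\rceil$:
   - Draw the sample set $Y$ of Lemma 4.2 for block $i$, with $s=2^j$.
   - Draw a list $X$ of $\lceil\gamma(2^{1-j}(k+e))^\beta\rceil$ random masks for the earlier blocks, and sample $g$ on $X\times Y$.
   - Subtract the rows already identified. For each $\mathbf y\in Y$, solve the linear system for the values $g_P(\mathbf y)$, $P\in\mathcal R$.
   - Apply Lemma 4.2 to each row in $\mathcal R$. Rows for which it returns a function are identified and leave $\mathcal R$.
6. Return $\sum x_Pg_P$ over the identified rows.

The top-level call is $\mathrm{Decode}(L,0,W)$ on $f$ with the empty list. The masks used by a call depend only on $(i,k,e)$ and on random bits, so the algorithm is non-adaptive.

## 5 Results

In the lower bounds, an algorithm may be randomized and must recover each function exactly with probability at least $2/3$. In the upper bounds, $\delta\in(0,1)$.

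**Theorem 5.1** (Recovery with $K$ Arbitrary $t$-Degree Interactions).

*(a) Let $p=\max\{2/3,\ 1-(\log K)/t\}$, and draw*
$$N\ge C\,t^9\log^2(n)\log(2/\delta)\cdot N^\star(K,t)$$
*independent masks from $\mu_p$. With probability at least $1-\delta$, no two distinct functions satisfying Assumption 2.1 agree on all of them. If $t\le3\log K$, then $N\ge Ct^2\log^2(n)\log(2/\delta)\,K(3/2)^t$ suffices.*

*(b) Let $K\le\binom nt$, and let $r$ be the least non-negative integer with $\binom{n-t+r}r\ge K$. Every non-adaptive algorithm needs at least $\frac14(2/3)^rN^\star(K,t)$ samples. This holds even if the non-zero coefficients are independent and uniform in $[1,2]$, and the support is revealed after sampling.*

*(c) If $t\ge3\log K$, every algorithm, adaptive or not, needs at least $N^\star(K,t)/6$ samples.*

In (b), $r=1$ when $n\ge t+K$. More generally $r=O(1)$ when $K=\operatorname{poly}(n)$ and $t\le n/2$, which includes the low-degree regime of [1].

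Positive coefficients never cancel, so the adaptive algorithm of [2] solves the instances in (b) with $O(Kt\log n)$ samples. For cancellation-free functions with $K=\operatorname{poly}(n)$ and $t\le3\log K$, non-adaptivity therefore costs a factor $(3/2)^t$, up to $\operatorname{poly}(t,\log n)$.

**Theorem 5.2** (Noise-Robust Recovery). *Let $f$ satisfy Assumption 2.1 and have coefficients in $\rho\cdot\{-M,\dots,M\}$. Suppose each sample is corrupted by independent $\mathcal N(0,\sigma^2)$ noise. With $p$ as above and*
$$N\ge C\,(1+\sigma^2/\rho^2)\,t^9\log^2(nM)\log(2/\delta)\cdot N^\star(K,t),$$
*least squares over this class returns $f$ with probability at least $1-\delta$. Conversely, with $K$ and $r$ as in Theorem 5.1(b), non-adaptive algorithms need $\Omega\big((2/3)^rN^\star(K,t)/\log K\big)$ samples, even when $M=1$ and $\sigma=0$.*

The case $M=1$ is the condition on coefficients used for the noisy result in [1].

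**Theorem 5.3** (Polynomial-Time Recovery). *Fix $\lambda\in(1,\varphi]$ and $\epsilon>0$, let $\beta$ solve (1), and let $W\ge2$. For every $f$ satisfying Assumption 2.2, Algorithm 1 computes $F$ with probability at least $1-1/W$. It uses $O(W^{\beta+\epsilon}\log n)$ non-adaptive samples and $\operatorname{poly}(W,n)$ arithmetic operations. If $n\ge\log_\lambda W$, every algorithm, adaptive or not, needs $\Omega(W^\beta/\log W)$ samples.*

Since $\beta>1$ for $\lambda<\varphi$, the golden ratio is the smallest base for which a nearly linear number of samples is possible. Under Assumption 2.1 we may take $W=K\varphi^t$. For $t\le3\log K$ this is at most $(K(3/2)^t)^{1.12}$.

## 6 Conclusion

The independence assumption of [1] can be removed, and the sample complexity then becomes $N^\star(K,t)$. The hardest functions contain an effect that appears only when some inputs are present and others are absent. For $t\le3\log K$, a near-optimal design simply keeps each input with probability $2/3$.

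**Limitations** The decoders in Theorems 5.1 and 5.2 search the whole class. Algorithm 1 has the optimal exponent under Assumption 2.2, but under Assumption 2.1 it pays $\varphi^t$ in place of $(3/2)^t$. It also assumes noiseless samples and exact arithmetic. We have not optimized the factors $\operatorname{poly}(t,\log n)$.

**Future Work** It remains open whether $N^\star$ can be attained in polynomial time. We also do not know the adaptive sample complexity when $t<3\log K$ and coefficients may cancel.

## A Missing Proofs

### A.1 Proof of Lemma 3.1

Restriction increases neither the degree nor the number of terms. We also use two facts about a non-zero $g$ with last variable $z$.

- **(F1)** If $g^0=0$, then $g=zg^1$. So $g^1$ has degree one less than $g$, and the same number of terms.
- **(F2)** If $g^1=0$, then $g=(1-z)g^0$. So $g^0$ has degree one less than $g$, and half as many terms.

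Induct on the number of variables. With no variables, $v(g)=1$. Otherwise $v(g)=\theta v(g^0)+pv(g^1)$.

If both restrictions are non-zero, apply the induction hypothesis to each. In case (F1), $v(g)\ge p\cdot p^{d-1}s^{-\alpha}$. In case (F2), $v(g)\ge\theta p^{d-1}(s/2)^{-\alpha}=p^ds^{-\alpha}$, because $\theta2^\alpha=p$. ∎

### A.2 Proof of Theorem 3.2

**Instances.** A *prior* is a probability distribution on functions $\{0,1\}^\nu\to\mathbb G$ under which the Möbius coefficients are independent. An *instance* on $\nu$ variables consists of a prior $\Pi$, a set $\mathcal F$ of functions, an integer $d$ and a real $\kappa>0$. We require that the difference of any two distinct members of $\mathcal F$ has degree at most $d$ and at most $\kappa$ terms.

The encoder and decoder both know the instance. The encoder also holds a *target* $g\in\mathcal F$ with $\Pi(g)>0$. Define
$$\ell(g)=\log\frac1{\Pi(g)},\qquad c=p^{-d}\kappa^{\alpha-1},\qquad \Lambda=c\,v(g)\,\ell(g).$$
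We call $\ell(g)$ the *length* and $\Lambda$ the *load*. A target with small load is determined by a rough estimate of its visibility.

**Lemma A.1.** *Suppose $\hat v\ge v(g)$ and $4c\,\hat v\,\ell(g)<1$. Then $g$ is the unique minimizer of $\ell$ among the members of $\mathcal F$ with visibility at most $\hat v$.*

*Proof.* Suppose $h\in\mathcal F$ differs from $g$ and has $v(h)\le\hat v$ and $\ell(h)\le\ell(g)$. Let $g-h$ have $m$ terms, so $m\le\kappa$.

At each of these $m$ coefficients, one of the two values has probability at most $1/2$ under $\Pi$. By independence, $m\le\ell(g)+\ell(h)\le2\ell(g)$. Lemma 3.1 and $\alpha\ge1$ give
$$2\hat v\ge v(g-h)\ge p^dm^{-\alpha}\ge\frac{p^d\kappa^{1-\alpha}}{2\ell(g)}=\frac1{2c\,\ell(g)},$$
a contradiction. ∎

**Splitting.** Let $\nu\ge1$ and choose an *order* $a\in\{0,1\}$. The instance has two children.

- The *first child* has target $g^a$ and family $\{h^a:h\in\mathcal F\}$. Its prior is the law of $h^a$ for $h\sim\Pi$. Its parameters are $(d,\kappa)$.
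- The *second child* has target $g^{1-a}$ and family $\{h^{1-a}:h\in\mathcal F,\ h^a=g^a\}$. Its prior is the conditional law of $h^{1-a}$ given $h^a=g^a$. Its parameters are $(d-1,\kappa)$ if $a=0$, and $(d-1,\kappa/2)$ if $a=1$.

The parameters of the second child are valid by (F1) and (F2), applied to differences. The decoder can construct this child once it knows $g^a$.

Both laws are priors. Indeed, if $H$ is the transform of $h$, the coefficients of $h^0$ and $h^1$ at $P$ are $H(P)$ and $H(P)+H(P\cup\{\nu\})$. These pairs are independent for different $P$.

Write $\ell=\ell(g)$, $v_a=v(g^a)$ and $v=\theta v_0+pv_1$. Let $\ell',\ell''$ be the lengths of the two children and $\Lambda',\Lambda''$ their loads. The chain rule gives $\ell'+\ell''=\ell$. Since $p2^{1-\alpha}=2\theta$,
$$(\Lambda',\Lambda'')=\begin{cases}(c\,v_0\ell',\ \ c\,p\,v_1\ell'')&\text{if }a=0,\\ (c\,v_1\ell',\ \ 2c\,\theta\, v_0\ell'')&\text{if }a=1.\end{cases}\tag{3}$$

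**The encoder.** The two parties share an independent Bernoulli$(p)$ coin for each position in the binary recursion tree. At each node the encoder applies the first of the following cases that holds.

*Case 1: $d<0$, or $\nu=0$, or $\Lambda<\theta^2$.* The node is a *leaf*.

- If $d<0$, then $\mathcal F=\{g\}$ and no data is needed.
- Otherwise, if $\nu=0$, the encoder sends the value of $g$.
- Otherwise it sends $\hat v$, which is 0 if $v=0$ and is the least power of two that is at least $v$ if $v>0$. Lemma A.1 applies, because $4c\hat v\ell\le8\Lambda<8\theta^2<1$.

A non-zero visibility is at least $\theta^n$, so $\hat v$ takes $O(\log n)$ bits.

*Case 2: $v_0<pv_1$.* Choose $a=0$ and encode both children. Here $(1+\theta)v_0\le v$ and $pv_1\le v$. By (3),
$$\Lambda'+\Lambda''\le\Lambda,\qquad \Lambda'\le(1-\theta/3)\Lambda. \tag{4}$$

*Case 3: $v_1<2\theta v_0$.* Choose $a=1$ and encode both children. For the second child, the encoder may replace the conditional prior by the law of $h^0$ or by the law of $g^1-(h^1-h^0)$, where $h\sim\Pi$. Both are priors, and the decoder knows them once it has $g^1$.

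The functions $h^0$ and $h^1-h^0$ are independent and together determine $h$. So the lengths of $g^0$ under the two new priors add up to $\ell$. The encoder picks the best of the three priors, which ensures that $\ell''\le\ell/2$ and $\ell'+\ell''\le\ell$. Using $v_1<2\theta v_0$,
$$\Lambda'+\Lambda''\le c\big(v_1(\ell-\ell'')+2\theta v_0\ell''\big)\le c\ell\,(v_1/2+\theta v_0)\le\Lambda .$$
Also $v\ge(\tfrac12+p)v_1\ge\tfrac76v_1$, so $\Lambda'\le\tfrac67\Lambda$. Thus (4) holds in this case too.

*Case 4: $pv_1\le v_0$ and $2\theta v_0\le v_1$.* Let $a$ be the shared coin. By (3), $\Lambda'+\Lambda''\le c\,v_a\ell$ for either value of $a$. Hence
$$\mathbb E_a[\Lambda'+\Lambda'']\le\Lambda. \tag{5}$$
Encode the first child. Encode the second child only if $\Lambda''\ge\theta^2$.

If $\Lambda''<\theta^2$, the decoder finds the second target unaided. Since $1/p\le1/(2\theta)$, the numbers $v_0$ and $v_1$ are within a factor $1/(2\theta)$ of each other. The decoder knows $g^a$ and computes $\hat v=v_a/(2\theta)$, which satisfies
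$$v_{1-a}\le\hat v\le v_{1-a}/(4\theta^2).$$
Lemma A.1 applies to the second child, because $\Lambda''/\theta^2<1$.

**The number of forks.** Call a node a *fork* if both of its children are encoded. Let $R$ be the number of forks in the subtree of a node, and let $A=3\theta^{-3}$. Every encoded node has $d\ge-1$. We claim that
$$\mathbb E[R]\le A(d+1)\Lambda. \tag{6}$$

Induct on $\nu$. The instance and target at a node do not depend on the coins in its own subtree. At a leaf, $R=0$. In Cases 2 and 3, (4) and $\Lambda\ge\theta^2$ give
$$\mathbb E[R]\le1+A\big((d+1)\Lambda'+d\Lambda''\big)\le1+A(d+1)\Lambda-A\theta\Lambda/3\le A(d+1)\Lambda .$$
In Case 4, the node is a fork only if $A\Lambda''\ge1$. Therefore
$$\mathbb E[R\mid a]\le A\Lambda''+A\big((d+1)\Lambda'+d\Lambda''\big)=A(d+1)(\Lambda'+\Lambda''),$$
and (5) proves (6).

**The message.** A tree with $R$ forks has $R+1$ leaves. The encoder writes one record for each fork and each leaf, in preorder, visiting first children before second children. A record contains $\nu$, the case, and any choice of prior or leaf data. It fits in $b=O(\log(n|\mathbb G|))$ bits.

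When the decoder arrives at a node, the next unread record belongs to the chain of first children that starts there. It belongs to the node itself exactly when the values of $\nu$ match. If they do not match, the node is in Case 4 and its second child is not encoded. So the message and the coins determine $g$, and the message has $(2R+1)b$ bits.

**The root.** Let $\mathcal F$ consist of all functions with at most $s$ terms and degree at most $t$, and take $(d,\kappa)=(t,2s)$. Let $D\le(n+1)^t$ be the number of sets of size at most $t$. Under $\Pi$, each of these $D$ coefficients is non-zero with probability $1/(2D)$, and is then uniform on $\mathbb G\setminus\{0\}$. All other coefficients are zero.

Every $g\in\mathcal F$ has $\ell(g)\le1+s\log(2D|\mathbb G|)$. Since $2^\alpha\le1/\theta$, a target with $v(g)\le q$ has
$$\Lambda=O\big(\theta^{-1}t\log(n|\mathbb G|)\cdot p^{-t}s^\alpha q\big).$$
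By Lemma 3.1, we may assume $p^{-t}s^\alpha q\ge1$, since otherwise there is nothing to count. By (6), each function being counted has expected message length at most $\Gamma q/4$, provided $C$ is large. We may also assume $\Gamma q\ge4$.

By Markov's inequality and averaging, some value of the coins gives at least half of these functions messages of length at most $\Gamma q/2$. Distinct functions have distinct messages. So their number is at most $2\cdot2^{\Gamma q/2+1}\le2^{\Gamma q}$. ∎

### A.3 Upper Bounds in Theorems 5.1 and 5.2

**Lemma A.2.** *In the setting of Theorem 3.2, let $N\ge2\Gamma\log(4/\delta)$ be a real number. Then $\sum_ge^{-Nv(g)}\le\delta$, where the sum is over all non-zero $g$ with at most $s$ terms and degree at most $t$.*

*Proof.* List the functions as $g_1,g_2,\dots$ in order of increasing visibility. Theorem 3.2 gives $i\le2^{\Gamma v(g_i)}$, and Lemma 3.1 gives $\Gamma v(g_i)\ge1$. So $2i\le2^{2\Gamma v(g_i)}$, and
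$$e^{-Nv(g_i)}\le(2i)^{-\log(4/\delta)}\le\frac{\delta}{4i^2}.$$
Sum over $i$. ∎

**Lemma A.3.** *If $t\le3\log K$, then $N^\star\le K(3/2)^t\le(t+1)N^\star$. If $t\ge3\log K$ and $j_0=\lfloor\log K\rfloor$, then $\binom t{j_0}\le N^\star\le2\binom t{j_0}$. In both cases, the value of $p$ in Theorem 5.1 satisfies $p^{-t}K^\alpha\le3t^2N^\star$.*

*Proof.* The numbers $2^{-j}\binom tj$ sum to $(3/2)^t$. They are non-decreasing up to $j=\lfloor t/3\rfloor$, where they attain their maximum. This proves the first two statements. It also proves the third when $t\le3\log K$, where $p=2/3$ and $\alpha=1$.

If $t>3\log K$, then $\theta=(\log K)/t$ and $p^{-t}=\sum_j\binom tj2^{-\alpha j}$. The terms are proportional to the Binomial$(t,\theta)$ probabilities, so a largest term has index $\lfloor(t+1)\theta\rfloor\in\{j_0,j_0+1\}$. The ratio of term $j_0+1$ to term $j_0$ is
$$\frac{t-j_0}{j_0+1}\cdot\frac{\log K}{t-\log K}\le\frac32 .$$
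Finally $(K/2^{j_0})^\alpha\le2^\alpha\le t$. Hence $p^{-t}K^\alpha\le\frac32(t+1)t\binom t{j_0}\le3t^2N^\star$. ∎

Take $s=2K$. Since $2^\alpha\le1/\theta\le3t$, Lemma A.3 gives
$$\Gamma=O\big(t^9\log^2(n|\mathbb G|)\,N^\star\big).$$
When $t\le3\log K$, we have $\theta=1/3$ and $\Gamma=O(t^2\log^2(n|\mathbb G|)\,K(3/2)^t)$.

*Proof of Theorem 5.1(a).* Take $\mathbb G=\mathbb F_2$. A fixed $g$ vanishes on all $N$ masks with probability at most $e^{-Nv(g)}$. By Lemma A.2, with probability at least $1-\delta$ this happens for no non-zero $g$ with at most $2K$ terms and degree at most $t$.

Consider the 0/1 matrix $(x_S)$ whose rows are the masks and whose columns are the sets of size at most $t$. On the above event, any set of at most $2K$ columns is independent over $\mathbb F_2$. It therefore has an odd maximal minor, and so is independent over $\mathbb R$. The difference of two functions satisfying Assumption 2.1 involves at most $2K$ columns, which proves the claim. ∎

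*Proof of the upper bound in Theorem 5.2.* Let $f'\ne f$ be in the class, and put $g=(f'-f)/\rho$. Given the masks $\mathbf x_1,\dots,\mathbf x_N$, the Gaussian tail bound shows that $f'$ fits at least as well as $f$ with probability at most
$$\exp\Big(-\frac{\rho^2}{8\sigma^2}\sum_ig(\mathbf x_i)^2\Big).$$

The coefficients of $g$ are integers in $[-2M,2M]$. Its reduction $\bar g$ modulo $4M+1$ is thus non-zero and determines $f'$. Moreover $|g(\mathbf x)|\ge1$ whenever $\bar g(\mathbf x)\ne0$.

Put $\eta=1-e^{-\rho^2/(8\sigma^2)}$. Averaging over the masks bounds the probability by $(1-\eta v(\bar g))^N\le e^{-\eta Nv(\bar g)}$. Apply Lemma A.2 with $\mathbb G=\mathbb Z/(4M+1)\mathbb Z$ and with $\eta N$ in place of $N$. Since $1/\eta=O(1+\sigma^2/\rho^2)$, the claim follows. ∎

### A.4 Lower Bounds

For $B\subseteq[\tau]$, let
$$h_B=x_{[\tau]\setminus B}\prod_{i\in B}(1-x_i).$$
This function has $2^{|B|}$ terms and is the indicator of a subcube $C_B$. For fixed $\tau$, these subcubes are disjoint.

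**Lemma A.4** (cf. [4, 6]). *An adaptive algorithm that recovers the zero function and every $h_B$ with $|B|=j$ needs at least $\frac13\binom\tau j$ samples.*

*Proof.* Run the algorithm on the zero function, and choose $B$ uniformly among sets of size $j$. The $N$ samples meet $C_B$ with probability at most $N/\binom\tau j$. If they miss it, the run on $h_B$ is identical. So the algorithm outputs zero on $h_B$ with probability at least $2/3-N/\binom\tau j$, and this must be at most $1/3$. ∎

*Proof of Theorem 5.1(c).* Take $\tau=t$ and $j=\lfloor\log K\rfloor$, and use Lemma A.3. ∎

*Proof of Theorem 5.1(b).* Since $K\le\binom nt$, we have $r\le t$. Let $\tau=t-r$, let $j$ attain the maximum in $N^\star(K,\tau)$, and put $m=\lfloor K/2^j\rfloor$. Fix distinct $r$-subsets $U_1,\dots,U_m$ of $[n]\setminus[\tau]$.

For $|B|=j$, let $\mathcal S_B$ be the union of the supports of the $m$ functions $h_Bx_{U_i}$. These supports are disjoint. So the functions are linearly independent, and $\mathcal S_B$ consists of $m2^j\le K$ sets, each of size at most $t$.

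Choose $B$ uniformly, and give the sets of $\mathcal S_B$ independent coefficients uniform in $[1,2]$. Fix the algorithm's random bits and suppose $N\le\frac m2\binom\tau j$. Then with probability at least $1/2$, fewer than $m$ masks lie in $C_B$. In that case some non-zero combination of the functions $h_Bx_{U_i}$ vanishes on every mask.

The samples are constant along every line in $\mathbb R^{\mathcal S_B}$ parallel to this combination. The algorithm is correct on at most one point of each line, even if it is told $B$. By Fubini's theorem its conditional success probability is zero, so its overall success probability is at most $1/2$. Hence
$$N>\frac m2\binom\tau j\ge\frac14N^\star(K,t-r).$$
Pascal's rule gives $N^\star(K,t)\le\frac32N^\star(K,t-1)$, which completes the proof. ∎

*Proof of the lower bound in Theorem 5.2.* With the same notation, let $f=\rho\sum_i\varepsilon_ih_Bx_{U_i}$ with independent uniform signs $\varepsilon_i$. Its non-zero coefficients are $\pm\rho$. Samples outside $C_B$ are zero, and each sample inside takes one of at most $2m+1$ values.

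Put $m'=m/(2\log(2m+1))$. If fewer than $m'$ masks lie in $C_B$, there are fewer than $2^{m/2}$ possible answer vectors, and so at most $2^{m-1}$. The success probability is then at most $1/2$.

If $N\le\frac{m'}4\binom\tau j$, this happens for at least three quarters of the sets $B$. The overall success probability is then at most $5/8<2/3$. ∎

*Proof of the lower bound in Theorem 5.3.* Let $p=\lambda^{-\beta}$. For $\tau\ge0$, let $j=\lfloor(\tau+1)(1-p)\rfloor$, which is a mode of Binomial$(\tau,1-p)$. For $|B|=j$, the support of $h_B$ has weight $W_\tau=\lambda^{\tau-j}(1+\lambda)^j$. By (1),
$$\binom\tau j\ge\frac{p^{-(\tau-j)}(1-p)^{-j}}{\tau+1}=\frac{W_\tau^\beta}{\tau+1}.$$
We have $W_0=1$ and $W_{\tau+1}/W_\tau\in\{\lambda,1+\lambda\}$. So some $\tau\le\log_\lambda W$ has $W/3<W_\tau\le W$. Apply Lemma A.4. ∎

### A.5 Proof of Lemma 4.1

Here $p=\lambda^{-\beta}$ and $1-p=(1+\lambda)^{-\beta}$. Let $V$ be a linear space of functions with support in $\mathcal S$. Let $v(V)$ be the probability that some member of $V$ is non-zero at a random mask. We claim that
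$$\dim V\le v(V)\,w(\mathcal S)^\beta. \tag{7}$$

The claim is clear when there are no variables, and we proceed by induction. Let $z$ be the last variable. Let $\mathcal S_0$ consist of the sets in $\mathcal S$ that omit $z$. Let $\mathcal S_1$ consist of the other sets, with $z$ removed. Denote the weights of $\mathcal S_0$, $\mathcal S_1$, their union and their intersection by $w_0,w_1,w_\cup,w_\cap$. With $\omega=w(\mathcal S)$,
$$w_0+\lambda w_1=\omega,\qquad w_\cup+w_\cap\le\omega,\qquad(1+\lambda)w_\cap\le\omega .$$
Let $V^a=\{g^a:g\in V\}$ and $v_a=v(V^a)$, so that $v(V)=(1-p)v_0+pv_1$.

Suppose $v_0\le v_1$. The space $V^0$ has support in $\mathcal S_0$. The kernel of the restriction $V\to V^0$ is $zU$, where $U\subseteq V^1$ has support in $\mathcal S_1$. Since $v_0\le v(V)$ and $v_1\le\lambda^\beta v(V)$,
$$\dim V\le v_0w_0^\beta+v_1w_1^\beta\le v(V)\big(w_0^\beta+(\lambda w_1)^\beta\big)\le v(V)\,\omega^\beta .$$

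Suppose $v_1<v_0$. The space $V^1$ has support in $\mathcal S_0\cup\mathcal S_1$. The kernel of $V\to V^1$ is $(1-z)U$, where $U\subseteq V^0$ has support in $\mathcal S_0\cap\mathcal S_1$. Hence
$$\dim V\le v_1(w_\cup^\beta+w_\cap^\beta)+(v_0-v_1)w_\cap^\beta\le\big(v_1+(1-p)(v_0-v_1)\big)\omega^\beta=v(V)\,\omega^\beta .$$
This proves (7).

Now let $V_i$ be the space of functions with support in $\mathcal S$ that vanish on the first $i$ masks. By (7), the next mask lowers the dimension by one with probability at least $w^{-\beta}\dim V_i$. So $\mathbb E\dim V_i\le|\mathcal S|(1-w^{-\beta})^i$. Since $|\mathcal S|\le w$, Markov's inequality finishes the proof. ∎

### A.6 Proof of Lemma 4.2

Suppose $g$ has at most $s$ terms. Then $g(\mathbf y)=\sum_{\boldsymbol\xi}\hat g(\boldsymbol\xi)(-1)^{\langle\boldsymbol\xi,\mathbf y\rangle}$ has at most $s'=2^ds$ frequencies, each of Hamming weight at most $d$.

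We use the standard fact that there is a binary matrix $\mathbf D$ with $O(d\log n)$ rows such that any $\boldsymbol\xi$ of Hamming weight at most $d$ can be recovered in polynomial time from $\mathbf D\boldsymbol\xi$ over $\mathbb F_2$. A BCH parity-check matrix has this property [16], as does the identity when $n\le2d$.

Choose $b$ with $8s'\le2^b<16s'$, and a uniformly random binary matrix $\mathbf M$ with $b$ rows. For $\mathbf h=\mathbf 0$ and for each row $\mathbf h$ of $\mathbf D$, sample $g(\mathbf M^{\mathrm T}\mathbf u\oplus\mathbf h)$ at all $\mathbf u\in\mathbb F_2^b$. A Hadamard transform in $\mathbf u$ gives, for each bin $\mathbf j\in\mathbb F_2^b$,
$$\sum_{\mathbf M\boldsymbol\xi=\mathbf j}\hat g(\boldsymbol\xi)(-1)^{\langle\mathbf h,\boldsymbol\xi\rangle}.$$
A fixed $\boldsymbol\xi$ shares its bin with another frequency with probability at most $1/8$. A frequency that is alone in its bin reveals $\mathbf D\boldsymbol\xi$ through the signs. With $T=\lceil C\gamma\rceil$, proceed as follows.

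1. Repeat this experiment $T$ times. Decode each bin as if it held one frequency, and keep the results of Hamming weight at most $d$ as candidates. Some frequency is missed with probability at most $s'8^{-T}$.
2. Repeat with $T$ fresh matrices, and give each candidate the median value of its bins at $\mathbf h=\mathbf 0$. By Hoeffding's inequality, some value is wrong with probability at most $16s'Te^{-T/4}$.
3. Compare the resulting function with $g$ at $T2^d$ fresh uniform masks. If they agree, convert it to the Möbius basis and return it. Otherwise return "fail".

Whatever the sparsity of $g$, the function tested in step 3 has degree at most $d$. If it differs from $g$, it differs on at least a $2^{-d}$ fraction of masks, so it passes with probability at most $e^{-T}$. For large $C$, the three error probabilities sum to at most $e^{-\gamma}$. ∎

### A.7 Correctness of Algorithm 1

Here and in Appendix B, implied constants depend on $\lambda$ and $\epsilon$. Put $\eta=\epsilon/(6\beta)$ and $d=\lceil\eta\log W\rceil$. Choose an integer $L$ with $\eta\log L\ge3+1/\log\lambda$.

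**The partition.** Assign each input to one of the $L$ blocks, uniformly and independently. There are at most $W$ interactions, each of size at most $\log_\lambda W$. The probability that one of them has more than $d$ inputs in some block is at most
$$W\cdot L\cdot2^{\log_\lambda W}L^{-(d+1)}\le W^{-2}\le\frac1{2W}.$$
Assume this does not happen.

Call an input to Decode *valid* if (2) holds and every set in $\mathcal K\cup\operatorname{supp}(g)$ has at most $d$ inputs in each block. The top-level input is valid. We show by induction on $i$ that valid calls return $g$, provided the events below hold in every call. Step 1 is correct because every non-empty family has weight at least 1.

Put $e_P=w(\operatorname{supp}(g_P)\setminus\mathcal K_P)$. Then
$$\sum_P\lambda^{|P|}k_P\le k,\qquad\sum_P\lambda^{|P|}e_P\le e. \tag{8}$$
The events for a call are:

- **(E1)** For all $j\le J$ and all $P$ with $k_P+e_P\le2^j$, no non-zero function with support in $\mathcal K_P\cup\operatorname{supp}(g_P)$ vanishes on $Y_j$.
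- **(E2)** No non-zero row vanishes on $Y_J$.
- **(E3)** In each round $j$ of step 5 that starts with $w(\mathcal R)\le2^{1-j}(k+e)$, no non-zero function with support in $\mathcal R$ vanishes on $X$, and the guarantee of Lemma 4.2 holds for every row in $\mathcal R$.

**Detection.** Consider round $j$ of step 3, and assume the earlier recursive calls were correct. A marked row has a term outside $\mathcal K_P$, so $e_P\ge1$. By (8), marked rows have total weight at most $e$. Rows with $k_P>2^{j-2}$ have total weight at most $4k/2^j$. Hence $w(\mathcal O)\le4k/2^j+e$.

A term of the residual column that lies outside $\mathcal O$ is a row $P\notin\mathcal O$ with $\tilde g_P\ne g_P$. We claim that such a row has $e_P>2^{j-2}$.

- If $j=0$, then $\mathcal K_P=\emptyset$ and $g_P\ne0$, so $e_P\ge1$.
- If $j\ge1$, then $g_P-\tilde g_P$ is non-zero and vanishes on $Y_{j-1}$. By (E1), $k_P+e_P>2^{j-1}$. The claim follows because $k_P\le2^{j-2}$.

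By (8), these rows have total weight at most $4e/2^j$. Every set in the list or support passed down is a subset of a member of $\mathcal K\cup\operatorname{supp}(g)$. So the recursive calls of round $j$ are valid.

By (E2), every non-zero row with $\mathcal K_P=\emptyset$ is marked by the end of round $J$. Thus the set $\mathcal R$ of step 4 contains all non-zero rows, and $w(\mathcal R)\le k+e$.

**Identification.** Suppose round $j$ of step 5 starts with $w(\mathcal R)\le2^{1-j}(k+e)$, as round 0 does. By (E3), each linear system has a unique solution, and every row returned is correct.

A row that stays in $\mathcal R$ has more than $2^j$ terms, so $k_P+e_P>2^j$. By (8), the next round starts with $w(\mathcal R)\le2^{-j}(k+e)$, as required. In the last round $2^j\ge k+e$, so no row stays. The call returns $g$.

**Error probability.** Expose the random choices in the order of execution, and consider the first event that fails. Its call has a valid input. The functions and families it concerns are fixed before its masks are drawn.

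Lemmas 4.1 and 4.2 bound the failure probabilities of (E1) and (E3). For (E2), take a maximal term of a non-zero row and fix all variables outside it. The result is a non-zero function of at most $d$ variables. Since $p>1/2$, the row has visibility at least $(1-p)^d\ge2^{-J\beta}$. It therefore vanishes on $Y_J$ with probability at most $e^{-\gamma}$.

The sum $k+e$ grows by a factor of at most 5 per level, so it never exceeds $5^LW$. There are at most $\gamma^LW^{O(1)}$ calls, and each involves $O(W)$ rows with $k_P+e_P>0$. The total failure probability is at most $\gamma^LW^{O(1)}e^{-\gamma}$. This is below $1/(2W)$ when $\gamma$ is a large constant times $\log W$. Such a $\gamma$ also meets the condition of Lemma 4.2. ∎

## B Worst-Case Sample and Time Complexity

**Samples** Let $N_i(k,e)$ be the number of samples used by $\mathrm{Decode}(i,k,e)$. We show by induction that
$$N_i(k,e)\le A_i\big(k+(i+1)2^Je\big)^\beta$$
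for suitable numbers $A_i$, starting from $A_0=1$. The bound is trivial when $k+e<1$.

In round $j\le J$ of detection, the parameters $(k',e')$ of each recursive call satisfy
$$k'+i2^Je'\le\frac4{2^j}\big(k+(i+1)2^Je\big).$$
The round makes at most $2\gamma2^{j\beta}$ calls. So detection uses at most
$$2\gamma4^\beta(J+1)\,A_{i-1}\big(k+(i+1)2^Je\big)^\beta$$
samples.

In every round of identification, $2^{1-j}(k+e)\ge1$. Since $\beta\ge1$, the round uses
$$O\big(\gamma(2^{-j}(k+e))^\beta\cdot\gamma d2^d2^j\log n\big)=O\big(\gamma^2d2^d(k+e)^\beta\log n\big)$$
samples. There are $O(\log W)$ such rounds. We may therefore take
$$A_i=O(\log^2W)\,A_{i-1}+O(2^d\log^4W\log n).$$

Since $L$ is constant, $A_L=2^d(\log W)^{O(1)}\log n$. Also $2^J\le2\cdot3^d$, so $2^d2^{J\beta}=O(W^{3\beta\eta})=O(W^{\epsilon/2})$. It follows that
$$N_L(0,W)=O(W^{\beta+\epsilon}\log n).$$

**Time** A row with $\mathcal K_P=\emptyset$ whose observed values are all zero is never stored. Each call therefore stores $O(W)$ rows, solves linear systems of polynomial size, and runs the decoder of Lemma 4.2 polynomially many times. There are $\operatorname{poly}(W)$ calls, so the algorithm uses $\operatorname{poly}(W,n)$ arithmetic operations. This completes the proof of Theorem 5.3. ∎
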